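# The Duality of Log-Concavity Is a Sharp Computational Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning-free samplers based on stochastic localization rely on a noise level at which the law of the observation and the posterior are both approximately log-concave. Experiments suggest that this requirement, the *duality of log-concavity*, can be missed by a wide margin. We prove that in general it cannot be missed by any constant factor, whatever the algorithm. For every κ > 1, we construct smooth targets whose posteriors are strongly log-concave at all signal-to-noise ratios above κ. At ratio 1, their observation satisfies a dimension-free Poincaré inequality and is close to a known strongly log-concave law. These targets can nevertheless encode any unnormalized distribution on a hypercube. Sampling from them is NP-hard and takes superpolynomially many queries, whereas polynomially many suffice when κ ≤ 1. We also compute the mode weights returned by the SLIPS algorithm on separated Gaussian mixtures and find that they do not depend on the true weights.

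## 1 Introduction

We study sampling from a density $\pi\propto e^{-U}$ on $\mathbb R^d$, given access to $U$ and $\nabla U$. Stochastic Localization (SL) splits this task in two: first draw a noisy observation of $X\sim\pi$, then remove the noise. The first step is easy when the noise is large, and the second when it is small.

Several recent samplers perform both steps by Markov chain Monte Carlo (Huang et al., 2024; Saremi et al., 2024). In introducing SLIPS, Grenioux et al. (2024) isolated the condition on which such methods rest. Suppose that the observation is approximately log-concave up to a signal-to-noise ratio $t_{\rm p}$, and that the posterior is log-concave beyond $t_{\rm q}$. The *duality of log-concavity* asks that $t_{\rm q}<t_{\rm p}$.

Their sufficient condition for duality is restrictive. Yet they observe a "sweet spot" for the initial time on targets far outside it, and they leave a theory of this phenomenon to future work. The question is whether duality is only a convenient hypothesis, or marks the point where sampling becomes hard.

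**Contributions.**

- We show that $t_{\rm q}/t_{\rm p}=1$ is a computational threshold for all samplers (Theorem 1). The hard side follows from an embedding result: an arbitrarily narrow window $[t_{\rm p},t_{\rm q}]$ can contain an arbitrary discrete sampling problem (Theorem 2).
- If the observation must be *exactly* log-concave, we show that a constant ratio $t_{\rm q}/t_{\rm p}$ already forces exponentially many queries (Theorem 3).
- We determine what SLIPS returns on separated Gaussian mixtures (Theorem 4). A sweet spot exists there even though the algorithm does not detect the mode weights.

**Notation.** We write $\mathsf N(m,\Sigma)$ for a Gaussian law and $\Phi$ for the standard normal distribution function. The Poincaré constant $C_{\rm P}(\mu)$ is the least $C$ such that $\operatorname{Var}_\mu f\le C\int|\nabla f|^2\,d\mu$ for all bounded Lipschitz $f$. Matrix norms are operator norms. A *query* at $x$ returns $(U(x),\nabla U(x))$ exactly. Samplers may be adaptive and randomized.

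## 2 Background on the duality of log-concavity

For $t>0$, let $Y_t=X+Z/\sqrt t$, where $X\sim\pi$ and $Z\sim\mathsf N(0,I)$ are independent. The law of the observation and the posterior are
$$p_t=\pi*\mathsf N(0,I/t),\qquad q_t(x|y)\propto\pi(x)\,e^{-t|x-y|^2/2}.$$
After rescaling, every denoising schedule of Grenioux et al. (2024) runs through these same distributions. Our $t$ is their $g^2/\sigma^2$. Tweedie's formulas at $t=1$ read
$$\nabla\log p_1(y)=\mathbb E[X|Y_1=y]-y,\qquad -\nabla^2\log p_1(y)=I-\operatorname{Cov}(X|Y_1=y).\tag{1}$$

SLIPS samples from $p_{t_0}$ by an outer Langevin chain. It estimates the drift by running an inner Metropolis-adjusted Langevin (MALA) chain on $q_{t_0}$. It then increases $t$, estimating posterior means in the same way.

Log-concavity serves to make these two chains mix. If $\nabla U$ is $\kappa$-Lipschitz, then $q_t(\cdot|y)$ is $(t-\kappa)$-strongly log-concave for every $y$ and every $t>\kappa$. Hence $t_{\rm q}\le\kappa$.

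## 3 Sampling with a gap in the duality

### 3.1 A sharp threshold

We rescale space so that $t_{\rm p}=1$. "Approximately log-concave" has several natural meanings, and we impose three at once, which strengthens the lower bound.

**Assumption A$(\kappa,\varepsilon,C_0)$** (Duality up to a factor $\kappa$). *The gradient $\nabla U$ is $\kappa$-Lipschitz, and:*

*(a) there is a cube $\Omega$ with $p_1(\Omega)\ge1-\varepsilon$ on which $\frac13I\preceq-\nabla^2\log p_1\preceq I$;*

*(b) $C_{\rm P}(p_1)\le C_0$;*

*(c) $\mathrm{TV}(p_1,\nu)\le\varepsilon$ for a strongly log-concave product distribution $\nu$ known to the sampler.*

By (b), the Langevin diffusion for $p_1$ has a spectral gap on all of $\mathbb R^d$. By (c), it does not even have to be run.

**Theorem 1.**

*(i) Let $\kappa\le1$ and $\xi\in(0,1)$. Under A$(\kappa,\varepsilon,C_0)$, one can sample from $\pi$ within total variation $\varepsilon+\xi$ using $\mathrm{poly}(d,1/\xi)$ queries.*

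*(ii) Let $\kappa>1$. There are $c,C_0>0$, depending only on $\kappa$, with the following property. Consider a sampler with total variation error at most $1/2$ on all targets satisfying A$(\kappa,d^{-c},C_0)$. For infinitely many $d$, it makes at least $2^{d^c}/4$ queries in the worst case. Even when given circuits computing $U$ and $\nabla U$, it cannot run in polynomial time unless $\mathsf{NP}=\mathsf{RP}$.*

Part (i) is elementary: draw $Y\sim\nu$ and sample one log-concave posterior. Part (ii) follows from our main result.

**Theorem 2.** *Let $\kappa\in(1,2]$. There are $c\asymp(\kappa-1)^2$ and $C_0$, depending only on $\kappa$, such that the following holds for all large $n$. There exist a dimension $d\in[n,n^{1/c}]$, a distribution $\nu$, and a polynomial-time map $\mathrm{Dec}:\mathbb R^d\to\{0,1\}^n$ such that every $H:\{0,1\}^n\to[0,2n]$ has an associated target $\pi_H\propto e^{-U_H}$ with these properties.*

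1. *The target $\pi_H$ satisfies A$(\kappa,d^{-c},C_0)$ with this $\nu$, which does not depend on $H$.*
2. *A query to $U_H$ can be answered with one evaluation of $H$ and $\mathrm{poly}(d)$ operations.*
3. *If $X\sim\pi_H$ and $|X'-X|\le1$, the law of $\mathrm{Dec}(X')$ is within total variation $e^{-n}$ of $\mu_H\propto e^H$.*

An energy with any polynomial range can be put in this form by adding dummy bits. Targets that miss duality by one percent are therefore as hard as general discrete Gibbs distributions.

Since $Y_1$ is easy to draw, the difficulty lies entirely in the posterior. Sampling from $q_t(\cdot|Y_t)$ is thus hard for *typical* observations as soon as $t$ falls below the smoothness constant $L$ by a fixed factor. In the language of proximal samplers (Lee et al., 2021), the step size $1/L$ of the restricted Gaussian oracle cannot be increased by any constant factor, even on average.

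### 3.2 Hiding a distribution under the noise

Consider one coordinate and fix $b\in(1,\kappa)$. Its potential is $x^2/2$ up to $\theta a$, where $\theta=b/(1+b)$ and $a$ is large. It then bends with curvature $-b$ and becomes flat at $a$. We call this flat part the *shelf*.

The shelf has mass about $e^{-\theta a^2/2}$. A coordinate from the Gaussian bulk produces an observation near $a$ with probability about $e^{-a^2/4}$. The second probability dominates exactly when $\theta>1/2$, that is, when $b>1$. In this case the observation carries almost no information about which coordinates lie on the shelf.

We group the coordinates into blocks that each contain about one such coordinate. Its sign acts as a spin that the observation cannot see. Because the shelf is wide, strong interactions between these spins cost almost no curvature. Appendices A to C make this precise.

### 3.3 Exactly log-concave observations

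The construction above allows $p_1$ to fail to be log-concave outside $\Omega$. Forbidding this does not restore tractability at every constant ratio.

**Theorem 3.** *There is a universal $\kappa_0$ such that, for all large $d$, the following holds. Consider the targets with $\|\nabla^2U\|\le\kappa_0$ and $\frac13I\preceq-\nabla^2\log p_1\preceq I$ on all of $\mathbb R^d$. Sampling from them within total variation $1/2$ requires at least $2^d/4$ queries.*

The proof is in Appendix D.

## 4 SLIPS beyond the threshold

We now reconcile these results with the observed sweet spot. Let
$$\pi=\omega\,\mathsf N(m_1,\tau^2I)+(1-\omega)\,\mathsf N(m_2,\tau^2I),\qquad\Delta=|m_1-m_2|.$$
Let $\ell(x)$ be the signed distance to the hyperplane bisecting the two means, positive at $m_1$.

We consider Algorithms 1 and 2 of Grenioux et al. (2024), with any schedule, any time grid and any initial signal-to-noise ratio $t_0$. The MALA chain starts at the first rescaled observation and persists throughout, for a total of $S$ steps. Its step size may be adaptive, but at ratio $t$ it lies in $[h_0,(\tau^{-2}+t)^{-1}]$. As in their implementation, the output $\hat X$ is the last estimate of the posterior mean.

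**Theorem 4.** *Let $\varrho=\frac{\tau^2}{\Delta}\big(2+\big|\log\frac{\omega}{1-\omega}\big|\big)$ and assume $\varrho\le\Delta/12$. Then*
$$\Big|\,\mathbb P\big(\ell(\hat X)>0\big)-\Phi\big(\ell(0)\sqrt{t_0}\big)\Big|\le\varrho\sqrt{t_0}+4S\exp\Big(-\frac{h_0\Delta^2}{288\,\tau^4}\Big).$$

The proof is in Appendix E. The leading term does not involve $\omega$.

For their benchmark, $m_1=-\frac23\mathbf 1_d$ and $m_2=\frac43\mathbf 1_d$, so the leading term is $\Phi(\sqrt{dt_0}/3)$. Take $t_0$ bounded and the usual MALA scaling $h_0\asymp d^{-1/3}$. The error then vanishes as $d\to\infty$ whenever $\log S=o(d^{2/3})$.

As $t_0$ grows, the returned weight sweeps the interval $(1/2,1)$. It equals the true value $2/3$ at $t_0\approx1.67/d$. Tuning against ground truth therefore finds a sweet spot, but the same $t_0$ returns $2/3$ for every fixed $\omega$.

## 5 Related work

**Positive results from duality.** Writing a measure as a log-concave mixture of tractable measures underlies the work of Bauerschmidt and Bodineau (2019) on spin systems, and of Montanari and Wu (2024) on sparse regression. Kellermann (2026) proves total variation guarantees for SLIPS, assuming accurate estimates of the posterior mean. He et al. (2025) obtain polynomial complexity when the scores at all noise levels have a bounded Lipschitz constant. Theorem 1 concerns what happens when control is lost on one narrow range of noise levels.

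**Lower bounds.** Ge et al. (2018) and He and Zhang (2025) prove exponential query lower bounds by hiding a well. We use the same principle, but their results do not address the ratio $t_{\rm q}/t_{\rm p}$. Gupta et al. (2024) prove cryptographic hardness of posterior sampling for linear inverse problems. Xun and Price (2026) hide the location of a window of informative noise levels; in our setting the window is known.

The closest sharp threshold is for Ising models, where the spectral condition for fast mixing is computationally tight (Kunisky, 2024; Galanis et al., 2024). There, the Gaussian auxiliary variable itself becomes hard to sample. In Theorem 2 the observation remains easy.

**Ideas used in the proofs.** That sparse signals below the detection boundary are invisible in Gaussian noise is due to Ingster (1997); see also Donoho and Jin (2004). Our construction shows that such signals fit within the available curvature for every $\kappa>1$, and that they can carry arbitrary interactions. Theorem 3 uses lattice smoothing (Micciancio and Regev, 2007). Insensitivity of score-based methods to mode weights was described by Wenliang and Kanagawa (2020). Theorem 4 quantifies it for SLIPS.

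## 6 Discussion

In the approximate form in which it is used in practice, the duality of log-concavity has no constant-factor slack in the worst case. No denoising schedule, inner sampler or learned denoiser built from density queries can change this. A guarantee beyond duality must use further structure of the target.

Our results have three limitations. For exactly log-concave observations, Theorem 3 only bounds the critical ratio from above, and we do not claim that it equals 1. We give no algorithm matching the stretched exponential in Theorem 1. Finally, Theorem 4 is informative in large dimension, and its constants do not certify the behaviour of the published finite-dimensional runs.

## Organization of the supplementary

Appendix A studies one coordinate. Appendix B constructs $\pi_H$ and proves Theorem 2. Appendices C, D and E prove Theorems 1, 3 and 4.

**Notation.** Fix a nonincreasing $C^2$ function $\phi:\mathbb R\to[0,1]$ equal to 1 on $(-\infty,1]$ and to 0 on $[2,\infty)$. We take it piecewise polynomial with rational coefficients. The letter $K$ denotes absolute constants. In Appendices A and B, constants in $O(\cdot)$ may depend on $\kappa$, and $a$ is large.

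## A The one-dimensional building block

Fix $\kappa\in(1,2]$ and a rational $b$ in the middle third of $(1,\kappa)$. Put $\theta=b/(1+b)\in(\frac12,\frac23)$. Since $\theta>\frac12$,
$$1<\sqrt{2\theta}<\theta+\tfrac12<2\theta.$$
Let $\lambda$ be the midpoint of $\sqrt{2\theta}$ and $\theta+\frac12$, and define
$$\eta=\min\Big\{\Big(\theta-\frac\lambda2\Big)^2,\ \frac{2\theta+1-2\lambda}4,\ \frac{\lambda^2}4-\frac\theta2\Big\}>0.$$
The identity $\theta+\frac12-\sqrt{2\theta}=\frac12(\sqrt{2\theta}-1)^2$ gives $\eta\asymp(\kappa-1)^2$ and $\theta+\eta<1$. We write $\epsilon_a$ for any quantity bounded in absolute value by $e^{-\eta a^2+O(a)}$.

Let $w\ge1$ be an integer depending only on $\kappa$, to be fixed in Appendix B. Define an even $C^1$ function $v$ by $v(0)=v'(0)=0$ and
$$v''(x)=\begin{cases}1,&0<x<\theta a,\\-b,&\theta a<x<a,\\0,&a<x<a+2w,\\1,&x>a+2w.\end{cases}$$
Then $v(x)\le x^2/2$, $v'(a)=0$ and $v(a)=\theta a^2/2$. Moreover,
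$$v(x)\ge\tfrac12\theta a^2+\tfrac12(x-a)^2-2w(x-a),\qquad x\ge a.\tag{2}$$

Let $\rho\propto e^{-v}$. Its normalizing constant is bounded above and below, so
$$\alpha:=\rho(|x|>a)=e^{-\theta a^2/2+O(1)}.$$
Write $\rho_y(x)\propto\rho(x)e^{-(x-y)^2/2}$ for the posterior of $\rho$.

**Lemma 5.** *(i) For $|y|\le\lambda a$, we have $\int_{|x|>\theta a}(1+x^2)\,\rho_y(dx)\le\epsilon_a$. Moreover, $\rho_y$ conditioned on $[-a,a]$ has mean $y/2+\epsilon_a$ and variance $1/2+\epsilon_a$.*

*(ii) If $Y\sim\rho*\mathsf N(0,1)$, then $\mathbb P(|Y|>\lambda a)\le\alpha\epsilon_a$.*

*Proof.* We have $\rho_y\propto e^{-G_y}$, where
$$G_y(x)=v(x)+\tfrac12(x-y)^2-\tfrac14y^2.$$
Note that $G_y(x)\le(x-y/2)^2$, with equality for $|x|\le\theta a$. Comparing with $\mathsf N(y/2,1/2)$, we see that (i) follows from
$$\int_{|x|>\theta a}(1+x^2)\,e^{-G_y(x)}\,dx\le\epsilon_a.\tag{3}$$

By symmetry it suffices to treat $x\ge\theta a$. There $\partial_yG_y(x)=y/2-x<0$, so we may take $y=\lambda a$. For $x\ge a$, inequality (2) gives
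$$G_{\lambda a}(x)\ge\frac{2\theta+1-2\lambda}4\,a^2+\Big(x-\frac{1+\lambda}2a\Big)^2-2w(x-a).$$
This range therefore contributes $\epsilon_a$, and $G_{\lambda a}(a)\ge\eta a^2$. On $[\theta a,a]$, the function $G_{\lambda a}$ is concave because $b>1$. Since $G_{\lambda a}(\theta a)=(\theta-\lambda/2)^2a^2\ge\eta a^2$, it is at least $\eta a^2$ on the whole interval. This proves (3).

For (ii), the Gaussian tail bound gives
$$\mathbb P(Y>\lambda a)\le\int e^{-(x-\lambda a)^2/2}\rho(dx)+\rho(x>\lambda a).$$
The integral is $O(e^{-\lambda^2a^2/4})$ by (3). By (2), the last term is at most $\exp\{-[\theta+(\lambda-1)^2]a^2/2+O(a)\}$. We conclude using
$$\frac{\theta+(\lambda-1)^2}2\ \ge\ \frac{\lambda^2}4+\frac{2\theta+1-2\lambda}4\ \ge\ \frac{\lambda^2}4\ \ge\ \frac\theta2+\eta.\qquad\square$$

## B Proof of Theorem 2

### B.1 Construction of the target

We use asymptotically good codes (Justesen, 1972). There is an absolute rational $\delta>0$ such that, for every $n$, there is a code $s\mapsto c_s$ from $\{0,1\}^n$ to $\{\pm1\}^N$, with $2n\le N\le Kn$, that can be encoded, and decoded from $4\delta N$ errors, in polynomial time.

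Set $a=\lceil(2\eta^{-1}\log N)^{1/2}\rceil$. Choose an integer $m$ with $\frac12\le m\alpha\le1$, and let $d=Nm$. Then
$$N=e^{\eta a^2/2+O(a)},\qquad d=e^{(\theta+\eta)a^2/2+O(a)},\qquad d\alpha\le N.\tag{4}$$
With $c=\eta/4$, it follows that $n\le d\le n^{1/c}$ for large $n$, and that $(N\epsilon_a)^{1/2}=o(d^{-c})$.

Split the coordinates into blocks $B_1,\dots,B_N$ of size $m$. Define the spins
$$z_j(x)=\phi(S_j^-)-\phi(S_j^+)\in[-1,1],\qquad S_j^\pm=w^{-2}\sum_{i\in B_j}(\pm x_i-a)_+^2.$$
With $r_s(z)=|z-c_s|^2/(\delta N)$, define
$$F(z)=\sum_{s\in\{0,1\}^n}\Big[7N\,\phi\big(r_s(z)\big)+H(s)\,\phi\big(r_s(z)/2\big)\Big],$$
$$V(x)=F(z(x)),\qquad U_H(x)=\sum_{i=1}^dv(x_i)-V(x).$$
Thus $\pi_H\propto e^V\rho^{\otimes d}$. Let $\mathrm{Dec}(x)$ be the output of the decoder on the sign vector of $z(x)$.

**Evaluation.** The term of $F$ indexed by $s$ vanishes unless $r_s(z)<4$. If $r_s(z)\le4$, the signs of $z$ differ from $c_s$ in at most $4\delta N$ places, so the decoder returns $s$. The terms therefore have disjoint supports, and only the one indexed by $\mathrm{Dec}(x)$ has to be computed. This proves property 2.

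**Smoothness.** On $\{r_s\le4\}\cap[-1,1]^N$, each of $|\partial_jr_s|$, $|\nabla r_s|^2$ and $\|\nabla^2r_s\|$ is at most $K/N$. Since $0\le H\le N$, we get
$$|\partial_jF|\le K,\qquad\|\nabla^2F\|\le K\qquad\text{on }[-1,1]^N.$$

Next, $|\nabla S_j^\pm|^2=4S_j^\pm/w^2$, and $\|\nabla^2S_j^\pm\|\le2/w^2$ almost everywhere. The derivatives of $\phi$ vanish beyond 2, so $|\nabla z_j|\le K/w$ and $\nabla z_j$ is $K/w^2$-Lipschitz.

The blocks are disjoint, so the chain rule shows that $\nabla V$ is $K/w^2$-Lipschitz. Fix $w$ with $K/w^2\le\kappa-b$. Since $|v''|\le b$, the gradient $\nabla U_H$ is $\kappa$-Lipschitz.

Sections B.3 and B.4 use only the following two facts about $V$.

- **(V1)** It depends on $x$ only through $(x_i\mathbf 1_{|x_i|>a})_{i\le d}$.
- **(V2)** Modifying one block changes it by at most $K$.

### B.2 Recovering the hidden distribution

Under $\rho^{\otimes d}$, the spins are independent and symmetric. We have $z_j=1$ whenever one coordinate of $B_j$ lies in $[a+\frac32w,a+2w]$ and all others lie in $[-a,a]$.

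This interval has mass $\frac12w\rho(a)$, while $\alpha\le7w\rho(a)$. Hence
$$\rho^{\otimes d}(z_j=1)\ge m\,\frac\alpha{14}\,(1-\alpha)^{m-1}\ge\frac1{28e}\ge e^{-5}.$$

Let $E_s=\{x:r_s(z(x))\le2\}$. On $E_s$ we have $V=7N\phi(r_s)+H(s)$. By symmetry of the spins,
$$\int_{E_s}e^V\,d\rho^{\otimes d}=e^{H(s)}Z_*,$$
where $Z_*$ does not depend on $s$. The event $\{z=c_s\}$ alone gives $Z_*\ge e^{7N-5N}=e^{2N}$.

Outside $E=\bigcup_sE_s$ we have $V\le N$, so $\pi_H(E^c)\le e^{-N}$. Conditionally on $E$, the index $s$ with $X\in E_s$ has law exactly $\mu_H$.

Finally, the map $z$ is $K$-Lipschitz. For large $N$, the conditions $X\in E_s$ and $|X'-X|\le1$ thus imply $r_s(z(X'))\le4$, and so $\mathrm{Dec}(X')=s$. This proves property 3.

### B.3 The observation is approximately log-concave

Let $X\sim\pi_H$ and $Y=X+Z\sim p_1$.

**Lemma 6.** *Let $y\in\mathbb R^d$.*

*(i) If $|y_i|\le\lambda a$, then $\mathbb E[X_i|Y=y]=y_i/2+\epsilon_a$.*

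*(ii) If $|y_i|>\lambda a$, then $\operatorname{sign}(y_i)\,\mathbb E[X_i|Y=y]\le(a+|y_i|)/2+O(1)$.*

*(iii) If $y\in\Omega:=[-\lambda a,\lambda a]^d$, then $\operatorname{Cov}(X|Y=y)\preceq\frac23I$.*

*Proof.* Let $P^0=\bigotimes_i\rho_{y_i}$, so that the posterior is $P\propto e^VP^0$. Define $\tilde X_i=X_i$ if $|X_i|\le a$. Otherwise, let $\tilde X_i$ be a fresh draw from $\rho_{y_i}$ conditioned on $[-a,a]$. Put $\zeta=X-\tilde X$.

Under $P^0$, the vector $\tilde X$ has independent coordinates and is independent of $(X_i\mathbf 1_{|X_i|>a})_i$. By (V1), it has the same law under $P$. By (V2), the law under $P$ of any one block of $(X,\tilde X)$ is at most $e^K$ times its law under $P^0$.

If $|y_i|\le\lambda a$, Lemma 5 gives $\mathbb E_{P^0}[|\zeta_i|+\zeta_i^2]\le\epsilon_a$ and $\mathbb E\tilde X_i=y_i/2+\epsilon_a$. This proves (i).

If $y_i>\lambda a$, put $x^*=(a+2w+y_i)/2$, which exceeds $a+2w$ for large $a$. On $[x^*,\infty)$, the density $\rho_{y_i}$ is proportional to $e^{-(x-x^*)^2}$. Hence $\mathbb E_{P^0}(X_i-x^*)_+\le1$, and $\mathbb E_PX_i\le x^*+e^K$. The case $y_i<-\lambda a$ is identical, which proves (ii).

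For (iii), fix a unit vector $u$ and let $W_j=\sum_{i\in B_j}u_i(\zeta_i-\mathbb E_{P^0}\zeta_i)$. By Cauchy–Schwarz over the blocks,
$$\operatorname{Var}_P\langle u,\zeta\rangle\le N\sum_j\mathbb E_PW_j^2\le Ne^K\sum_iu_i^2\operatorname{Var}_{P^0}\zeta_i\le N\epsilon_a=o(1).$$
Since $\operatorname{Var}_P\langle u,\tilde X\rangle=\frac12+\epsilon_a$, we obtain $\operatorname{Var}_P\langle u,X\rangle=\frac12+o(1)$, uniformly in $u$ and $y\in\Omega$. $\square$

By (1), part (iii) gives the Hessian bound in A(a). The lemma also applies with $V=0$, in which case the observation has law
$$p^0=(\rho*\mathsf N(0,1))^{\otimes d}.$$
Let $\nu$ be $p^0$ conditioned on $\Omega$. It is a strongly log-concave product distribution that does not depend on $H$. Lemma 5(ii) and (4) give $p^0(\Omega^c)\le N\epsilon_a$.

**Lemma 7.** $\mathrm{KL}(p_1\|p^0)\le N\epsilon_a$.

*Proof.* Given the other coordinates $X_{-i}$, the variable $Y_i$ is independent of $Y_1,\dots,Y_{i-1}$. The chain rule, convexity and the bound $\mathrm{KL}\le\chi^2$ give
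$$\mathrm{KL}(p_1\|p^0)\le\sum_i\mathbb E\,\chi^2\big(\mathrm{Law}(Y_i|X_{-i})\,\big\|\,\rho*\mathsf N(0,1)\big).$$

By (V1) and (V2), the law of $X_i$ given $X_{-i}$ is proportional to $(1+f)\rho$, where $f=0$ on $[-a,a]$ and $e^{-K}\le1+f\le e^K$. With $Y'\sim\rho*\mathsf N(0,1)$, the $\chi^2$ divergence above equals
$$\frac{\operatorname{Var}\big(\int f\,d\rho_{Y'}\big)}{\big(1+\int f\,d\rho\big)^2}\ \le\ e^{4K}\,\mathbb E\big[\rho_{Y'}(|x|>a)^2\big].$$

We split the expectation according to whether $|Y'|\le\lambda a$. Since $\mathbb E[\rho_{Y'}(|x|>a)]=\alpha$, Lemma 5 bounds each part by $\alpha\epsilon_a$. Summing over $i$ and using $d\alpha\le N$ gives the claim. $\square$

By Pinsker's inequality, both $\mathrm{TV}(p_1,\nu)$ and $p_1(\Omega^c)$ are at most $d^{-c}$ for large $n$. This proves A(a) and A(c).

### B.4 The observation satisfies a Poincaré inequality

We use the Lyapunov method of Bakry et al. (2008). Let $\mathcal L=\sum_i(\partial_i^2+\partial_i\log p_1\,\partial_i)$ and $\gamma=(\lambda-1)/(8\lambda)$. By (1) and Lemma 6, for every $y\in\mathbb R^d$,
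$$\operatorname{sign}(y_i)\,\partial_i\log p_1(y)\le\begin{cases}-|y_i|/2+\epsilon_a,&|y_i|\le\lambda a,\\-2\gamma|y_i|,&|y_i|>\lambda a.\end{cases}\tag{5}$$

Since $\lambda^2/2>\theta+\eta$, we can fix $\beta\in(\gamma,\frac12)$ and $\lambda'\in(0,\lambda)$ with $\beta\lambda'^2>\theta+\eta$. Let $\chi$ be smooth and nonincreasing, equal to $\beta$ on $[0,\lambda']$ and to $\gamma$ on $[\lambda,\infty)$. Define
$$\psi(r)=\int_0^{|r|}x\,\chi(x/a)\,dx,\qquad\Psi(y)=\frac1d\sum_{i=1}^de^{\psi(y_i)}\ge1.$$

We have $\psi''\le\beta$. By (5), there is $c_1>0$, depending only on $\kappa$, such that
$$e^{-\psi(y_i)}\mathcal Le^{\psi(y_i)}=\psi''(y_i)+\psi'(y_i)\big[\psi'(y_i)+\partial_i\log p_1(y)\big]\le1-c_1y_i^2.$$
The right side is at most $-1$ when $y_i^2\ge2/c_1$, and $e^{\psi(y_i)}$ is bounded otherwise. Hence $\mathcal L\Psi\le-\Psi+C_1$, with $C_1$ depending only on $\kappa$.

Outside $\Omega$ we have $\Psi\ge e^{\beta\lambda'^2a^2/2}/d$, which exceeds $2C_1$ for large $n$ by (4). Therefore
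$$-\mathcal L\Psi/\Psi\ge\tfrac12-C_1\mathbf 1_\Omega.$$

For $f\in C_c^\infty$, integration by parts gives
$$\int f^2\,\frac{-\mathcal L\Psi}\Psi\,dp_1=\int\big(|\nabla f|^2-|\nabla f-f\nabla\log\Psi|^2\big)\,dp_1\le\int|\nabla f|^2dp_1.$$
It follows that
$$\frac12\int f^2dp_1\le\int|\nabla f|^2dp_1+C_1\int_\Omega f^2dp_1,$$
and this extends to bounded Lipschitz $f$ by approximation.

By the Brascamp–Lieb inequality, a distribution on a convex set whose potential has Hessian at least $\frac13I$ has Poincaré constant at most 3. This applies to $p_1$ conditioned on $\Omega$. Centering $f$ on $\Omega$ then gives $C_{\rm P}(p_1)\le2+6C_1=:C_0$. This proves A(b) and completes the proof of Theorem 2. $\square$

## C Proof of Theorem 1

**Part (i).** Draw $Y\sim\nu$ and sample from $q_t(\cdot|Y)$ with $t=1+\xi/d$. Replacing $\nu$ by $p_1$ changes the output law by at most $\varepsilon$, so we may assume $Y=X+Z$.

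Since $q_t(x|y)\ge q_1(x|y)\,e^{-\xi|x-y|^2/(2d)}$,
$$\mathbb E\,\mathrm{TV}\big(q_t(\cdot|Y),q_1(\cdot|Y)\big)\le\frac\xi{2d}\,\mathbb E|X-Y|^2=\frac\xi2.$$

The distribution $q_t(\cdot|Y)$ is strongly log-concave, with condition number at most $3d/\xi$. Gradient descent from $Y$ locates its mode, and MALA then samples from it within $\xi/4$. The cost is polynomial in $d$, the condition number, $\log(1/\xi)$ and $\log(2+|\nabla U(Y)|)$ (Dwivedi et al., 2019).

Integration by parts gives $\mathbb E|\nabla U(X)|^2\le d$, so $\mathbb E|\nabla U(Y)|^2\le4d$. Hence $|\nabla U(Y)|^2\le16d/\xi$ except with probability $\xi/4$. The errors sum to $\varepsilon+\xi$.

**Part (ii).** We may assume $\kappa\le2$ and apply Theorem 2.

For the query bound, let $H=2n\,\mathbf 1_{\{s^*\}}$ with $s^*$ uniform on $\{0,1\}^n$. Then $\mu_H(s^*)\ge1-2^ne^{-2n}$. For large $n$, a sampler making $Q$ queries therefore yields a procedure that finds $s^*$ with probability at least $1/3$, using $Q$ evaluations of $H$. Any such procedure succeeds with probability at most $(Q+1)2^{-n}$. Hence $Q\ge2^n/4\ge2^{d^c}/4$.

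For the running time, take a Boolean formula in $n$ variables. Let $H$ equal $2n$ on satisfying assignments and 0 elsewhere. Then $U_H$ and $\nabla U_H$ are exactly computable at rational points in polynomial time. If the formula is satisfiable, decoding the sampler's output gives a satisfying assignment with probability at least $1/3$. Property 3 allows this output to be rounded to finite precision. A polynomial-time sampler would thus place SAT in $\mathsf{RP}$. $\square$

## D Proof of Theorem 3

We use the Conway–Thompson theorem (Milnor and Husemoller, 1973, Chapter II, Theorem 9.5). For large $d$, it provides a self-dual lattice $\Lambda\subset\mathbb R^d$ whose shortest nonzero vector has length $4r\ge\sqrt{d/20}$. In particular, $\Lambda$ has covolume 1.

For $u\in\mathbb R^d/\Lambda$, define
$$V_u(x)=4d\sum_{k\in\Lambda}\phi\big(2|x-u-k|^2/r^2\big),\qquad\pi_u\propto e^{V_u}\,\mathsf N(0,10I).$$
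We work with noise variance 10. Dividing space by $\sqrt{10}$ gives the stated normalization.

**The wells.** The function $V_u$ is supported on a union $\mathcal W_u$ of disjoint closed balls of radius $r$, and $\|\nabla^2V_u\|\le Kd/r^2\le K$. Balls of radius $2r$ form a packing, so $\mathcal W_u$ occupies a fraction at most $2^{-d}$ of space.

We have $V_u=4d$ on a cube of side $1/13$ in each period. The mean $M$ of $e^{V_u}$ over a period is therefore at least $(e^4/13)^d\ge4^d$.

**The observation.** Its density is proportional to $e^{-|y|^2/40}R(y/2)$, where $R=e^{V_u}*\mathsf N(0,5I)$. The Fourier frequencies of $e^{V_u}$ lie in $\Lambda$, and its coefficients have modulus at most $M$. The convolution multiplies the coefficient at $k$ by at most $e^{-98|k|^2}$.

By packing, at most $(2j+3)^d$ lattice vectors have length below $4r(j+1)$. Hence $R/M-1$ and its first two derivatives are uniformly bounded by
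$$\sum_{k\ne0}(1+40|k|^2)\,e^{-98|k|^2}\le\sum_{j\ge1}(2j+3)^d\,e^{-2.9j^2d}=o(1).$$
After rescaling, $-\nabla^2\log p_1=\frac12I+o(1)$ everywhere.

The same estimate gives $\int e^{V_u}\,d\mathsf N(0,10I)=(1+o(1))M$. Thus $\pi_u(\mathcal W_u^c)\le2\cdot4^{-d}$.

**The lower bound.** Draw $u$ uniformly, and run a sampler with $Q$ queries on the oracle of $\mathsf N(0,10I)$. Its queries and output are independent of $u$. They all avoid $\mathcal W_u$ with probability at least $1-(Q+1)2^{-d}$. On that event, the run coincides with the run on $\pi_u$.

A correct sampler must output a point of $\mathcal W_u$ with probability at least $1/3$. Hence $Q\ge2^d/4$. $\square$

## E Proof of Theorem 4

**The outer updates.** In rescaled variables, SLIPS starts from $X_0=Y\sim\mathsf N(0,I/t_0)$. Each outer update replaces $Y$ by a convex combination of $Y$ and an average of chain states, plus fresh Gaussian noise. The coefficients are deterministic. At every stage, therefore,
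$$Y=Y^\circ+G,$$
where $Y^\circ$ is a convex combination of past chain states, including $X_0$, and $G$ is a centered Gaussian vector.

During initialization, $G$ is updated to $G/2+Z/\sqrt{t_0}$, so its covariance is at most $\frac4{3t_0}I$. Afterwards, the unscaled noise evolves as a Brownian motion whose initial variance is at most $4/3$ times the nominal one. At ratio $t$, the covariance of $G$ is thus at most $\frac4{3t}I$.

**The inner updates.** Write $\nabla\log\pi(x)=(m(x)-x)/\tau^2$, where $m(x)$ is the conditional mean of the mixture centre given $X=x$. Then
$$\ell(m(x))=\frac\Delta2\tanh\Big(\frac{\Delta\,\ell(x)}{2\tau^2}+\frac12\log\frac\omega{1-\omega}\Big),$$
which is at least $\Delta/3$ when $\ell(x)\ge\varrho$. A MALA proposal with step size $h$ is
$$x'=\Big(1-\frac h{\tau^2}-ht\Big)x+\frac h{\tau^2}\,m(x)+ht\,Y^\circ+ht\,G+\sqrt{2h}\,Z.$$
By assumption, the first three coefficients are nonnegative, and they sum to 1.

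**The chain never changes side.** Let $u=(m_1-m_2)/\Delta$ and $r=\sqrt{h_0}\,\Delta/(12\tau^2)$. Outside an event of probability $4Se^{-r^2/2}$, every step satisfies
$$|\langle G,u\rangle|\le r\sqrt{4/(3t)},\qquad|\langle Z,u\rangle|\le r.$$

Suppose that all past chain states satisfy $\ell\ge\varrho$. Since $\ell$ is affine, $ht\le1$ and $\varrho\le\Delta/12$,
$$\ell(x')\ge\varrho+\frac{h\Delta}{4\tau^2}-3r\sqrt h\ge\varrho.$$
Whether or not the proposal is accepted, the next state also satisfies $\ell\ge\varrho$. By induction, $\ell(X_0)\ge\varrho$ implies $\ell(\hat X)\ge\varrho$. The same argument applies on the negative side.

Finally, $\ell(X_0)\sim\mathsf N(\ell(0),1/t_0)$, so $\mathbb P(|\ell(X_0)|<\varrho)\le\varrho\sqrt{t_0}$. Outside the two exceptional events, $\ell(\hat X)$ has the sign of $\ell(X_0)$, which is positive with probability $\Phi(\ell(0)\sqrt{t_0})$. $\square$
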